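# The Critical Length of Hit-and-Run Sequences in Adaptive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure adaptive search needs a number of iterations that is linear in the dimension $n$, but each iteration calls for a uniform point in a level set. Zabinsky, Smith, McDonald, Romeijn and Kaufman proposed using the end of a Hit-and-Run sequence instead, which raises the question of how long the sequence must be. We show that the critical length is set by conditioning and not by dimension. Let the sequences have geometric length with mean $k$, and let $\kappa$ bound the ratio of diameter to inradius of the level sets in the metric used to generate directions. If each sequence lowers the level halfway to its last function value, then $k$ of order $\kappa^2$ gives relative accuracy $\varepsilon$ on every convex program in $O(n\ln(e/\varepsilon))$ expected iterations, plus a term logarithmic in $k$ and in the starting density. The same holds for the strictly improving algorithm if the constraints are inactive and $k$ is increased by a factor logarithmic in the ratio of the largest to the smallest gradient norm. For $k\le\kappa^2/200$, both versions can take time exponential in $n$. The upper bounds use no mixing estimate, and the method also applies to nonconvex Lipschitz programs.

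**Key words.** Random search, pure adaptive search, Hit-and-Run, algorithm complexity, entropy.

## 1. Introduction

Consider the problem

$$\min_{x\in S}f(x),\tag{P}$$

where $S\subset\mathbf R^n$ is a convex body, $n\ge2$, and $f$ is continuous. Pure adaptive search (PAS) [16, 21] draws each new point uniformly from the points that improve on the last one. On a convex program it reduces the optimality gap by a factor $\varepsilon$ in at most $1+n\ln(1/\varepsilon)$ iterations on average. The obstacle to using it is the uniform sampling.

Zabinsky et al. [22, Section 2] described a family of algorithms that replace the uniform point by the end of a Hit-and-Run sequence [20] in the improving region. The family is indexed by the length of the sequence. Very long sequences imitate PAS. Improving Hit-and-Run represents the other extreme, and they bounded its cost by $O(n^{5/2})$ on programs with ellipsoidal level sets. They did not determine which lengths preserve the linear iteration count of PAS.

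Later work on general convex programs has made the sequences long enough to mix. Reaume, Romeijn and Smith [17] obtained a polynomial implementation of PAS in this way, and the random walk methods of [4, 11] rest on the same principle. From a warm start in a convex body with ratio $\kappa$ of diameter to inradius, Hit-and-Run mixes in $O(n^2\kappa^2)$ steps, and this order is attained [15]. Recent work gives nearly $n^2$ steps for isotropic bodies [7, 23, 12]. Even in a ball the relaxation time is at least of order $n$, so this approach cannot justify lengths that stay bounded as $n$ grows.

We show that mixing is unnecessary. The sequences below have geometric length, and the starting point has a bounded density.

* A mean length of order $\kappa^2$ gives the linear iteration count on every convex program, if the level is lowered by a fixed fraction of the available improvement. For the strictly improving family of [22] we need inactive constraints and an extra logarithmic factor in the length. With larger multiples of these lengths, the leading constant for that family approaches the one for PAS (Theorem 3.2).
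* The order $\kappa^2$ is sharp. Below $\kappa^2/200$ there is a convex program, and a start, for which the search takes exponential time in $n$ (Theorem 3.3).
* When the level sets are dilates of one convex body, the volume ratios of the strictly improving algorithm have nearly the PAS distribution, on average over the run (Theorem 3.4).
* With fractional lowering and inactive constraints, the linear count extends to Lipschitz star-convex programs with linear growth. On arbitrary Lipschitz programs the same algorithm finds approximately stationary points (Theorem 3.5).

For fixed conditioning, the *total* number of Hit-and-Run steps is therefore linear in $n$. This is a result about random search, and it does not improve the oracle complexity of convex programming. Gradient estimation attains the corresponding order $n\kappa^2$ [18], which is optimal up to logarithms for $\kappa^2\le n$ (see [8]). Cutting planes need $\tilde O(n^2)$ evaluations regardless of conditioning [14].

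The proofs rest on one inequality, Theorem 3.1. Its test function, the derivative along the sampled line of a vector field vanishing on the boundary, is the one Kook and Vempala [12] use to bound the spectral gap on a fixed body. Bounding a time average by the entropy spent, without proving convergence, is an idea found in [1] for Langevin dynamics and in the thermodynamic uncertainty relation [3]. Here these ideas are applied to a chain whose domain shrinks according to its own trajectory.

## 2. Level Hit-and-Run

Let $y_*=f(x_*)$ be the optimal value, fix a ceiling $\bar y>y_*$, and put

$$P_y=\{x\in\operatorname{int}S:f(x)<y\},\qquad \Omega=\{(x,y):y_*<y<\bar y,\ x\in P_y\}.$$

The algorithm has three parameters: a positive definite matrix $H$, a mean length $k\ge1$, and a relaxation $\beta\in[0,1)$.

**LEVEL HIT-AND-RUN, LHR$(k,\beta)$**

**Step 0.** Choose $(X_0,Y_1)\in\Omega$ and set $j=1$.

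**Step 1.** Draw $D_j$ from the normal distribution $N(0,H^{-1})$.

**Step 2.** Draw $t$ uniformly from $\{t:X_{j-1}+tD_j\in P_{Y_j}\}$ and set $X_j=X_{j-1}+tD_j$.

**Step 3.** Independently, let $\xi_j=1$ with probability $1/k$ and $\xi_j=0$ otherwise. Set
$$Y_{j+1}=Y_j-\xi_j(1-\beta)\,(Y_j-f(X_j)).$$

**Step 4.** Stop if the target level has been reached. Otherwise increase $j$ by one and go to Step 1.

An *iteration* is the sequence of steps up to and including a lowering of the level. For $\beta=0$ this is the family of [22] with geometric lengths. Each iteration then ends at an improving point, and only comparisons of function values are needed. For $\beta>0$ the level trails the function value, as in the great deluge heuristic [9].

## 3. Linear Performance

### 3.1. DEFINITIONS AND NOTATION

The substitution $x\mapsto H^{1/2}x$ reduces the algorithm to the case $H=I$, as in [22, Theorem 3.1]. All lengths and gradients are measured after this substitution.

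We assume that $(X_0,Y_1)$ has a density at most $M$ times the uniform density on $\Omega$. The *effective length* is

$$m=k/(1-\beta).$$

For $0\le\varepsilon<1$ let $y_\varepsilon=y_*+\varepsilon(\bar y-y_*)$. The *step count* $N=N(\varepsilon)$ is the number of indices $j\ge1$ with $Y_j>y_\varepsilon$. If $N$ is finite, then $f(X_N)\le y_\varepsilon$. The event $\{j\le N\}$ is determined before $D_j$ is drawn, so the expected number of iterations is $E[N]/k$. We write $N_T=\min(N,T)$ for integers $T\ge1$.

The upper bounds cover two cases, each with its own constant $\Lambda$.

*Relaxed case.* Here $0<\beta<1$, and
$$\Lambda=1+\frac{\ln(1/\beta)}{1-\beta}.$$
For $\beta\ge1/2$ we have $\Lambda<2.4$.

*Strict case.* Here $\beta=0$ and $f$ is convex and $L$-Lipschitz on $S$. We assume that $f\ge\bar y$ on $\partial S$, so that the constraints are inactive, and that $|\nabla f|\ge\mu>0$ almost everywhere on $\{y_\varepsilon<f<\bar y\}$. Then
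$$\Lambda=23+4\ln(L/\mu).$$
For $\varepsilon>0$, convexity always permits $\mu=\varepsilon(\bar y-y_*)/\operatorname{diam}S$.

Given $X_{j-1}$, the point $X_j$ has a density. Derivatives of Lipschitz functions therefore exist at $X_j$ almost surely. In particular, in the strict case the set in Step 2 is almost surely nonempty for $j\le N$.

A convex program has *aspect ratio* at most $\kappa$ if, for $y_\varepsilon<y<\bar y$, the diameter of $P_y$ is at most $\kappa$ times its inradius. A *conical program* has $f(x)=y_*+g(x-x_*)$, where $g$ is convex, positively homogeneous of degree one, and satisfies $\mu|z|\le g(z)\le L|z|$. For such programs we assume $f\ge\bar y$ on $\partial S$ and write $\theta=L/\mu$.

Following Goldstein [10], we call $x$ an *$(r,\eta)$-stationary point* if the closed convex hull of the gradients of $f$ in the open ball $B(x,r)$ contains a vector of norm at most $\eta$. The Frobenius norm is written $\|\cdot\|_F$.

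### 3.2. COMPLEXITY ANALYSIS

If a vector field vanishes on the boundary of a region, its divergence has mean zero under the uniform distribution. Our first result shows that the points of LHR nearly satisfy this identity, however far from uniform they are.

**THEOREM 3.1.** *Assume the relaxed or the strict case, with $m\ge\Lambda$. Let $W(x,y)\in\mathbf R^n$ be a Borel function. For each $y\in(y_\varepsilon,\bar y)$, suppose that $W(\cdot,y)$ is Lipschitz on $\mathbf R^n$, vanishes outside $P_y$, and has Jacobian $\nabla W$ of operator norm at most $1/2$ almost everywhere. Then for every $T$,*

$$E\sum_{j\le N_T}\big(\operatorname{div}W-\|\nabla W\|_F^2\big)(X_j,Y_j)\le\frac{2\Lambda}{m}E[N_T]+4\ln(2mM).\tag{1}$$

*Proof.* See Appendix.

The reason is an entropy balance. Lowering the level removes a bounded amount of entropy from the state. A Hit-and-Run step adds at least the information that the new point carries about the direction just used. If the point stays too near the boundary, this information is large, and the balance cannot be maintained. The next theorem, our main result, turns this into a rate of progress.

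**THEOREM 3.2.** *Let $f$ be convex, let $0<\varepsilon<1$, and let the aspect ratio be at most $\kappa$. Assume the relaxed or the strict case. If $0<\delta\le1/4$ and $m\ge2\Lambda\kappa^2/\delta^4$, then*

$$E[N(\varepsilon)]\le m\Big[(1+10\delta)(n+1)\ln(e/\varepsilon)+4\delta\ln(2mM)\Big].\tag{2}$$

*In the relaxed case $H$ may be a Borel function of the current level, the aspect ratio of each level set being measured in its own metric.*

*Proof.* See Appendix.

In the strict case $m=k$, so the bracket in (2) bounds the expected number of improving points. For small $\delta$ its leading term is close to the PAS count $n\ln(1/\varepsilon)$. In the relaxed case one may take $k=1$. Sequences of length one thus suffice if each step lowers the level by a small multiple of $\kappa^{-2}$ times the available improvement.

The dependence on $\kappa$ cannot be reduced. The example is the sharp ridge, on which evolution strategies are also known to stall [5].

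**THEOREM 3.3.** *Let $\beta\in[0,1)$ and $m\le\kappa^2/100$. Write $x=(x',x_n)$, put $a=(\kappa^2/4-1)^{1/2}$, and consider*

$$f(x)=|x'|+|x_n|/a,\qquad S=\{f\le2\},\qquad\bar y=2,\qquad H=I.$$

*This convex program has aspect ratio $\kappa$, and $|\nabla f|$ is constant almost everywhere. There is a start with $\ln M=O(n+\ln\kappa)$ from which*

$$P\big(N(1/4)\ge e^{n/8}/10\big)\ge3/5.$$

*Proof.* See Appendix.

On this program $\Lambda=23$ when $\beta=0$. So for $\beta=0$ as well as $\beta=1/2$, the cost changes from exponential to linear in $n$ as $k/\kappa^2$ passes between two absolute constants.

Under PAS, the ratio of the volumes of successive level sets is uniform on $[0,1]$. Short sequences reproduce this distribution on conical programs.

**THEOREM 3.4.** *Run LHR$(k,0)$ on a conical program, and let $V_j=\operatorname{vol}P_{f(X_j)}/\operatorname{vol}P_{Y_j}$. With $\Lambda=23+4\ln\theta$, every Borel set $F\subset[0,1]$ satisfies*

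$$\Big|\frac1T\sum_{j\le T}P(V_j\in F)-|F|\Big|\le6\theta\Big(\frac{2\Lambda}{k}+\frac{4\ln(2kM)}{T}\Big)^{1/2}.$$

*Proof.* See Appendix.

Since $\xi_j$ is independent of $V_j$, this also describes the volume ratios at the improving points.

In the relaxed case Theorem 3.1 makes no convexity assumption, which leads to the following result.

**THEOREM 3.5.** *Assume the relaxed case. Let $f$ be $L$-Lipschitz on $\mathbf R^n$, with $f\ge\bar y$ outside $\operatorname{int}S$, and let $0<\delta\le1/4$.*

*(i) Suppose that for $x\in S$ and $0\le t\le1$,*
$$f(x_*+t(x-x_*))-y_*\le t\,(f(x)-y_*),\qquad f(x)-y_*\ge\mu|x-x_*|,$$
*where $\mu>0$. If $m\ge2\Lambda L^2/(\delta\mu)^2$, then (2) holds for $0<\varepsilon<1$.*

*(ii) With no further assumption on $f$, let $r>0$, $0<\eta\le L$ and $m\ge8\Lambda L^2/(\delta\eta)^2$. The expected fraction of $X_1,\dots,X_T$ that are not $(r,\eta)$-stationary is at most*

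$$2\delta+\frac mT\Big(\frac{4n(\bar y-y_*)}{r\eta}+2\delta\ln(2mM)\Big).$$

*Proof.* See Appendix.

In (ii) the leading step count is of order $nL^2(\bar y-y_*)/(r\eta^3)$. This is the order of the evaluation bound of Kornowski and Shamir [13], obtained here without gradient estimates or knowledge of $r$.

On convex programs a step is cheap.

**LEMMA 3.6.** *Let $f$ be convex, $\varepsilon>0$ and $H$ fixed. Assume the relaxed or the strict case, with $m\ge\Lambda$. Let $\Delta=\operatorname{diam}S$, and let $r$ be the inradius of $P_{y_\varepsilon}$. Step 2 can be carried out exactly, using only tests of membership in the current level set, so that the first $N_T$ steps use on average*

$$O\big(T\ln(T+\ln(2nmM\Delta/r))\big)$$

*tests.*

*Proof.* See Appendix.

We finish with the class obtained from the elliptical programs of [22] by allowing an arbitrary norm. By John's theorem (see [2]), every norm has $\theta\le\sqrt n$ for a suitable $H$.

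**COROLLARY 3.7.** *Let $f(x)=h(g(x-x_*))$, where $g$ is a norm with $\theta\le\sqrt n$ and $h$ is continuous and strictly increasing. Let $S=\{x:g(x-x_*)\le1\}$. Draw two independent uniform points of $S$, start at the better one, and take the value of the worse one as the first level.*

*For a suitable absolute constant $C$ and $k=C\theta^2\ln(e\theta)$, LHR$(k,0)$ reaches $g(x-x_*)\le\varepsilon$ after an expected $O(n\ln(e/\varepsilon))$ improving points and*

$$O\big(n\theta^2\ln(e\theta)\ln(e/\varepsilon)\big)$$

*steps. With probability at least $1/2$, the number of evaluations exceeds this last bound by a factor of at most $O(\ln(n\ln(e/\varepsilon)))$.*

*Proof.* The points generated do not depend on $h$, so take $h(t)=t$ and $\bar y=1$. The starting density is $2ny^{n-1}/\operatorname{vol}S$, and $\Omega$ has volume $\operatorname{vol}S/(n+1)$. Hence $M\le2$. Apply Theorem 3.2 with $\kappa=2\theta$ and $\delta=1/4$. For the last statement, apply Lemma 3.6 with $T$ equal to four times the bound (2), rounded up, and use Markov's inequality twice. ∎

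## 4. Discussion

A Hit-and-Run sequence inside an optimization algorithm does not have to forget its starting point. It only has to prevent the point from being pressed against the boundary of the shrinking level set. Theorems 3.2 and 3.3 show that in the worst case this takes an effective length of order $\kappa^2$, up to the factor $\Lambda$, in every dimension.

Theorem 3.4 also bears on nested sampling [19], where Markov chain samplers are checked by testing the distribution of volume ratios [6]. For a single chain on a well-conditioned conical program, the average distribution of these ratios is nearly correct at lengths far below the relaxation time. We do not claim that the accumulated error in the logarithm of the volume is small.

Several limitations remain.

* As in [22], the matrix $H$ is supplied. In the relaxed case, John ellipsoids of the level sets give $\kappa\le2n$ for every convex program and $\kappa\le2\sqrt n$ for centrally symmetric level sets. We do not show how to learn them.
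* Theorem 3.3 concerns a given $H$. Its example becomes easy after rescaling.
* The proofs use random lengths when $k>1$, and the strict case excludes active constraints.
* Theorem 3.5 counts line samples, which may be expensive on nonconvex level sets. Part (ii) gives stationarity and not global optimality.

## Appendix

### A. WEIGHTED TRAJECTORIES

Put $Z_0=(X_0,Y_1)$, $\xi_0=0$, and $Z_j=(X_j,Y_j)$ for $j\ge1$. Step $j$ carries $Z_{j-1}$ to $Z_j$. Call it *plain* if $\xi_{j-1}=0$ and a *drop* if $\xi_{j-1}=1$.

For $z=(x,y)\in\Omega$ and a direction $D$, define $b(z,D)=\beta$ in the relaxed case. In the strict case define

$$b=\tfrac12(1+s/c)^{-2},\qquad s=y-f(x),\qquad c=|D\cdot\nabla f(x)|\;\big|\{t:x+tD\in P_{f(x)}\}\big|,$$

with $b=0$ if $c$ is zero or undefined. In both cases $b\le1$. Write $b_j=b(Z_{j-1},D_j)$.

Let $p(z,D)$ and $w(z,D)$ be nonnegative Borel functions with the following properties.

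* For fixed $y$ and $D$, the mean of $p$ over the intersection of $P_y$ with almost any line of direction $D$ is at most one.
* For fixed $z$, the mean of $w$ over a standard normal $D$ is at most one.

Both functions may depend on $j$ and on the type of the step. Give step $j\le N$ the weight

$$q_j=\begin{cases}p(Z_{j-1},D_j)\,w(Z_j,D_j)&\text{if it is plain,}\\ b_j\,w(Z_j,D_j)&\text{if it is a drop,}\end{cases}$$

and put $q_j=0$ for $j>N$.

**LEMMA A.1.** *For every Borel function $g\ge0$ with mean $\bar g$ over $\Omega$,*

$$E[q_1\cdots q_j\,g(Z_j)]\le M\bar g.\tag{3}$$

*If $\sum_{j\le N_T}\ln q_j$ is integrable, then*

$$E\sum_{j\le N_T}\ln q_j\le\ln(2mM)+E[N_T]/m.\tag{4}$$

*Proof.* Consider one step of a given type from $z$ to $Z'$, with weight $q$. We claim that

$$\int_\Omega E_z[q\,g(Z')]\,dz\le\int_\Omega g.\tag{5}$$

Fix $D$ and put $G=w(\cdot,D)\,g$. It is enough to bound the left side, conditioned on $D$, by $\int_\Omega G$, and then to average over $D$.

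For a plain step, decompose each $P_y$ into lines of direction $D$. The contribution of a line is the mean of $p$ times the integral of $G$ on that line. This gives the bound.

For a relaxed drop, the map $(x,y)\mapsto(x,f(x)+\beta(y-f(x)))$ sends $\Omega$ injectively into itself with Jacobian $\beta$. The factor $b=\beta$ cancels the Jacobian, and what remains is a plain step with $p=1$.

For a strict drop, the new state does not depend on $y$, and $\int b\,dy\le c/2$. Parametrize a line of direction $D$ by $t$, let $\phi(t)$ be the restriction of $f$, and put

$$\Phi(y')=\int_{\{\phi<y'\}}G(t,y')\,dt\quad(y'<\bar y).$$

The chord length in $c$ cancels the normalization in Step 2. So the line contributes at most

$$\frac12\int_{\{\phi<\bar y\}}|\phi'(t)|\,\Phi(\phi(t))\,dt\le\int\Phi(y')\,dy',$$

because a convex function takes each nonminimal value at most twice. Integrating over the lines proves (5).

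Since the type of each step is independent of the preceding states, (3) follows from (5) by induction. Consequently

$$E\big[q_1\cdots q_{N_T}\,e^{-N_T/m}\big]\le M\sum_{j\ge0}e^{-j/m}\le2mM,$$

and Jensen's inequality gives (4). ∎

**LEMMA A.2.** *If $m\ge\Lambda$, then*

$$C_T:=E\sum_{j\le N_T}\xi_{j-1}\ln(1/b_j)\le(\Lambda-1)E[N_T]/m+\ln(2mM).$$

*Proof.* The expected number of drops among the first $N_T$ steps is at most $E[N_T]/k$. This settles the relaxed case. In the strict case $m=k\ge23$.

Fix $z=(x,y)$ with $f(x)>y_\varepsilon$ and $|\nabla f(x)|\ge\mu$. Let $I=\{t:x+tD\in P_y\}$. Let $U$ be the fraction of $I$ on which $f\le f(x)$, and let $v$ be the mean of $|D\cdot\nabla f|$ over $I$.

Since the constraints are inactive, $f=y$ at the ends of $I$, and so $s\le v|I|$. Also $c=U|I|\,|D\cdot\nabla f(x)|$ almost surely. Hence

$$\ln(1+s/c)\le\ln\frac1U+\frac vL+\ln\Big(1+\frac L{|D\cdot\nabla f(x)|}\Big).$$

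A standard normal variable $\zeta$ satisfies $E\ln(1+1/|\zeta|)\le E|\zeta|-E\ln|\zeta|<3/2$. The last term above therefore has mean at most $\ln(L/\mu)+3/2$.

For a *plain* step from $z$ to $(X',y)$, define

$$J=\ln(1/U)+|D\cdot\nabla f(X')|/L\ \ge0.$$

Its conditional mean given $D$ is $\ln(1/U)+v/L$. With $a_0=4+2\ln(L/\mu)$ we conclude that

$$E_z\ln(1/b)\le a_0+2E_zJ.\tag{6}$$

Put $\Gamma=E\sum_{j\le N_T}(1-\xi_{j-1})J_j$. From any $Z_{j-1}$ with $j\ge2$, a plain step is $k-1$ times as likely as a drop. So (6) gives

$$C_T\le\frac{a_0}kE[N_T]+\frac{2\Gamma}{k-1}.\tag{7}$$

To bound $\Gamma$, use the following factors on plain steps, and $w=1$ on drops:

$$p=\tfrac12U^{-1/2},\qquad w=\tfrac12\exp\big(|D\cdot\nabla f(X')|/(2L)\big).$$

These are allowed. For a uniform point of a chord $P(U\le u)\le u$, and $Ee^{|\zeta|/2}<2$. A plain step then has weight $e^{J/2}/4$.

We first check by induction that $\Gamma$ and $C_T$ are finite, starting from $C_1=0$. Suppose $C_{j-1}<\infty$. Use $p=w=1$ before step $j$ and the factors above at step $j$, and let $Q=q_1\cdots q_{j-1}$. On $\{j\le N\}$ we have $\ln q_j\le Qq_j+\ln(1/Q)$, and the right side is integrable by (3). So the $j$th term of $\Gamma$ is finite. By (6), so is the $j$th term of $C_T$.

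Now use the factors above at every step. Then (4) gives

$$\Gamma/2\le(\ln4+1/k)E[N_T]+C_T+\ln(2kM).$$

Insert this in (7). Since $\ln4+1/k<3/2$, $4/(k-1)\le1/2$ and $6/(k-1)\le7/k$, we obtain

$$C_T\le(2a_0+14)E[N_T]/k+\ln(2kM).$$

Finally, $2a_0+14=\Lambda-1$. ∎

### B. PROOFS FOR THE COMPLEXITY ANALYSIS

*Proof of Theorem 3.1.* Let $A(z)$ be the symmetric part of $\nabla W(z)$. Set $A=0$ on the null set where the Jacobian is undefined or violates the norm bound. Take $p=1$ and

$$w(z,D)=\det(I+A(z))^{1/2}\exp\big(-\tfrac12D^{\mathsf T}A(z)D\big).$$

The mean of $w$ over a standard normal $D$ equals one.

Condition on $X_{j-1}=x$, $Y_j=y>y_\varepsilon$ and $D_j=D$. By polar coordinates about $x$, for almost every $D$ we have

$$D^{\mathsf T}A(x+tD,y)D=\frac d{dt}\,D\cdot W(x+tD,y)$$

at almost every $t$ in the open set sampled in Step 2. The Lipschitz function $D\cdot W$ vanishes at the ends of each component of that set. Its derivative therefore has integral zero, and $D_j^{\mathsf T}A(Z_j)D_j$ has conditional mean zero.

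All terms are integrable, so (4) and Lemma A.2 yield

$$\frac12E\sum_{j\le N_T}\ln\det(I+A(Z_j))\le\frac\Lambda mE[N_T]+2\ln(2mM).$$

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\ln\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2\ge\operatorname{div}W-\|\nabla W\|_F^2.$$

This proves (1).

In the relaxed case the argument also permits $H$ to depend on the level. Inequality (5) for a plain step is proved one level at a time, and a drop is a change of level followed by a plain step. ∎

Theorems 3.2 and 3.5(i) share the following lemma.

**LEMMA B.1.** *Assume the relaxed or the strict case. Let $0<\varepsilon<1$, $0<\delta\le1/4$ and $\gamma\ge1$. For each $y\in(y_\varepsilon,\bar y)$, suppose there are a point $u$ and a Lipschitz function $\sigma:\mathbf R^n\to[0,1]$ vanishing outside $P_y$, both Borel in $y$, such that almost everywhere in $P_y$*

$$(u-x)\cdot\nabla\sigma\ge1-\sigma,\qquad|u-x|\,|\nabla\sigma|\le\gamma,\qquad y-f(x)\ge(1-\delta)(y-y_*)\sigma.\tag{8}$$

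*If $m\ge2\Lambda\gamma^2/\delta^2$, then (2) holds.*

*Proof.* Let $\lambda=\delta/\gamma^2$ and $W=\lambda\sigma(x)(u-x)$. Then

$$\nabla W=\lambda\big[(u-x)\nabla\sigma^{\mathsf T}-\sigma I\big],$$

which has operator norm at most $\lambda(\gamma+1)\le1/2$. By (8),

$$\operatorname{div}W\ge\lambda(1-(n+1)\sigma),\qquad\|\nabla W\|_F^2\le\lambda^2(\gamma^2+n\sigma).$$

Write $\sigma_j$ for the value of $\sigma$ at $Z_j$. Divide (1) by $\lambda$, and use $2\Lambda/(m\lambda)\le\delta$ and $4/\lambda\le2\delta m$. The result is

$$(1-2\delta)E[N_T]\le(1+\delta)(n+1)\,E\sum_{j\le N_T}\sigma_j+2\delta m\ln(2mM).\tag{9}$$

The last condition in (8) gives

$$Y_{j+1}-y_*\le(Y_j-y_*)\exp\big(-\xi_j(1-\beta)(1-\delta)\sigma_j\big).$$

The exponents with $j<N_T$ add up to at most $\ln(1/\varepsilon)$ in absolute value, because $Y_1<\bar y$ and $Y_{N_T}>y_\varepsilon$. The exponent with $j=N_T$ is at most one in absolute value. As $\xi_j$ is independent of $Z_j$, taking expectations gives

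$$(1-\delta)\,E\sum_{j\le N_T}\sigma_j\le m\ln(e/\varepsilon).$$

Substitute this in (9) and let $T\to\infty$. For $\delta\le1/4$ we have

$$\frac{1+\delta}{(1-\delta)(1-2\delta)}\le1+10\delta,\qquad\frac{2\delta}{1-2\delta}\le4\delta,$$

and (2) follows. ∎

*Proof of Theorem 3.2.* Let $B(c_y,r_y)$ be a largest ball in $P_y$. Choosing the center of least norm makes it Borel in $y$. Put $u=x_*+\delta(c_y-x_*)$. By convexity,

$$B(u,\delta r_y)\subset P_y,\qquad f(u)\le y_*+\delta(y-y_*).$$

Let $\rho(x)=\inf\{t>0:x-u\in t(P_y-u)\}$ and $\sigma=(1-\rho)^+$. Homogeneity gives $(u-x)\cdot\nabla\sigma=1-\sigma$ in $P_y$. Also $|\nabla\sigma|\le1/(\delta r_y)$, so we may take $\gamma=\kappa/\delta$.

Every $x\in P_y$ can be written as $\sigma u+(1-\sigma)z$ with $z\in\partial P_y$, and $f(z)\le y$. Hence

$$y-f(x)\ge\sigma(y-f(u))\ge(1-\delta)(y-y_*)\sigma.$$

Lemma B.1 applies. If $H$ depends on the level in the relaxed case, make this construction at each level in its own coordinates. ∎

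*Proof of Theorem 3.3.* Since $m\ge1$, we have $\kappa\ge10$, $a^2\ge24$ and $m\le a^2/24$. The set $P_y$ has diameter $2ay$ and inradius $ay/\sqrt{a^2+1}$, so its aspect ratio is $\kappa$.

Take $X_0$ uniform in the ball of radius $0.01$ about $(0,a)$, and take $Y_1-f(X_0)$ independently uniform on $(0,0.01)$. Comparing $S$ with a cylinder gives $\ln M=O(n+\ln\kappa)$.

Consider an auxiliary chain from the same start. It uses the objective $f^\circ(x)=|x'|+x_n/a$ on $\mathbf R^n$, and its unit directions $e=(e',e_n)$ are conditioned on $|e_n|\le1/2$. At the point $x$ and level $y$, let $\rho=y-x_n/a$. This is the radius of the cross section of the cone $\{f^\circ<y\}$ through $x$, so $\rho\ge|x'|$. Almost surely $\rho>0$.

Put $\zeta=e_n/a$, $A=|e'|^2-\zeta^2\in[1/2,1]$ and $B=x'\cdot e'+\rho\zeta$. The chord is the interval on which

$$q(t)=(\rho-t\zeta)^2-|x'+te'|^2=\rho^2-|x'|^2-2Bt-At^2$$

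is positive. Its midpoint is $-B/A$. At the new point the radius is $\rho'=\rho-t\zeta$. By the symmetry $e'\mapsto-e'$ and the bound $Ee_n^2\le1/n$,

$$E\rho'-\rho=E[\zeta B/A]=\rho\,E[\zeta^2/A]\le\frac{2\rho}{a^2n}.\tag{10}$$

On the chord $|t|\,|e'|\le\rho+\rho'$. Thus $|\rho'-\rho|\le(\rho+\rho')/(\sqrt3\,a)\le(\rho+\rho')/3$, and so $\rho'\le2\rho$.

The mean of $q$ over the chord is $\frac23(\rho^2-|x'|^2+B^2/A)$. Moreover $E[B^2/A]\ge E(x'\cdot e')^2\ge|x'|^2/n$. It follows that $Eq\ge2\rho^2/(3n)$. The available improvement at the new point is

$$s'=\rho'-|x'+te'|=\frac{q}{\rho'+|x'+te'|}\ge\frac q{4\rho}.$$

Step 3 therefore lowers the level by $Es'/m\ge\rho/(6nm)$ on average. This is at least twice the right side of (10).

Lowering the level reduces $\rho$ by the same amount. Hence, with $\rho_j=Y_{j+1}-X_{j,n}/a$, the process

$$\rho_j+\tfrac12(Y_1-Y_{j+1}),\qquad j\ge0,$$

is a nonnegative supermartingale. It starts below $0.02$, so with probability at least $4/5$ it stays below $0.1$ forever. On that event all levels exceed $0.79$, and $\rho'<0.2$ on every chord used. All these chords therefore lie in $\{x_n/a>0.59\}$.

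We have $f\ge f^\circ$ everywhere, with equality for $x_n\ge0$. On the same event the chords of the two problems thus coincide. So LHR can be coupled to follow the auxiliary chain until it first draws a direction with $|e_n|>1/2$.

Such a direction has probability at most $2e^{-n/8}$ [2, Lemma 2.2]. The probability that one occurs within $e^{n/8}/10$ steps is at most $1/5$. With probability at least $3/5$, then, all values $f(X_j)$ in that period exceed $0.59>y_{1/4}$. ∎

*Proof of Theorem 3.4.* Take $x_*=0$ and $\varepsilon=0$. We are in the strict case, and $N=\infty$ almost surely. Put $\rho=g(x)/(y-y_*)$, so that $V_j$ is the value of $\rho^n$ at $Z_j$. Define

$$G(v)=|F\cap[0,v]|-v|F|,\qquad\phi(\rho)=\frac{G(\rho^n)}{n\rho^n}.$$

Let $W=\lambda\phi(\rho)x$ for $0<\rho<1$, and $W=0$ otherwise.

We have $G(1)=0$, $|\phi|\le1/n$, $|\rho\phi'|\le2$ and $|x|\,|\nabla\rho|\le\theta\rho$. Hence $W$ is Lipschitz, and almost everywhere in $P_y$

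$$\|\nabla W\|_F\le3\theta|\lambda|,\qquad\operatorname{div}W=\lambda(n\phi+\rho\phi')=\lambda\big(\mathbf 1_F(\rho^n)-|F|\big).$$

Let $\tau=2\Lambda/k+4\ln(2kM)/T$. The claim is trivial if $\tau>1/4$. Otherwise $k\ge\Lambda$, and we may apply (1) with $\lambda=\pm\sqrt\tau/(3\theta)$. The deviation is then at most $2\tau/|\lambda|=6\theta\sqrt\tau$. ∎

*Proof of Theorem 3.5.* (i) Take $u=x_*$ and $\sigma=(y-f)^+/(y-y_*)$. Star-convexity gives $(x-x_*)\cdot\nabla f\ge f-y_*$ almost everywhere, which is the first condition in (8). In $P_y$ we have $|x-x_*|\le(y-y_*)/\mu$, so the second condition holds with $\gamma=L/\mu$. The third is immediate, and Lemma B.1 applies.

(ii) Fix a countable dense list of unit vectors. Let $v(z)$ be the first vector in the list with $v\cdot\nabla f\le-\eta$ at all points of differentiability in $B(z,r/2)$, and let $v(z)=0$ if there is none. Each listed vector qualifies on a closed set of $z$, so $v$ is Borel. By separation, $v(z)\ne0$ whenever $z$ is not $(r/2,\eta)$-stationary.

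Let $V(x)$ be the average of $v$ over $B(x,r/2)$, and let $\chi(x)$ indicate that $x$ is not $(r,\eta)$-stationary. Then $|V|\le1$. For $z\in B(x,r/2)$ we have $x\in B(z,r/2)\subset B(x,r)$, and therefore

$$V\cdot\nabla f\le-\eta\chi\quad\text{almost everywhere}.$$

For continuous $v$, the divergence theorem gives $\nabla V=(2n/r)\,E[v(x+re/2)\,e^{\mathsf T}]$, where $e$ is a uniform unit vector. By mollification, in general $V$ is Lipschitz, and both $|\operatorname{div}V|$ and $\|\nabla V\|_F$ are at most $2n/r$.

Put $s=y-f(x)$, $h=r\eta/(2n)$, $\gamma=2L/\eta$, $\lambda=\delta/\gamma^2$, and

$$W=(\lambda/\eta)\min(s^+,h)\,V.$$

Almost everywhere in $P_y$,

$$\operatorname{div}W\ge\lambda\big(\chi\mathbf 1_{\{s<h\}}-s/h\big)\ge\lambda(\chi-2s/h),\qquad\|\nabla W\|_F\le\lambda\gamma\le1/2.$$

Apply (1) with $\varepsilon=0$, for which $N=\infty$, and divide by $\lambda$ as in Lemma B.1. This gives

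$$E\sum_{j\le T}\chi(X_j)\le2\delta T+\frac2h\,E\sum_{j\le T}(Y_j-f(X_j))+2\delta m\ln(2mM).$$

By Step 3, the expected sum on the right equals $mE[Y_1-Y_{T+1}]\le m(\bar y-y_*)$. Divide by $T$. ∎

*Proof of Lemma 3.6.* Let $x$ be the current point and $e$ the unit direction. Let $i$ be the least positive integer for which one of $x\pm2^{-i}\Delta e$ lies in the level set. By convexity this property is monotone in $i$, so doubling and bisection find $i$ with $O(\ln(1+i))$ tests.

The chord lies in $|t|\le2^{1-i}\Delta$ and has length at least $2^{-i}\Delta$. Rejection sampling from that interval is exact and takes at most four trials on average. If $d_j$ is the distance from $X_j$ to $\partial P_{Y_j}$, the chord has length at least $d_j$. Hence $i_j\le2+\log_2(\Delta/d_j)$.

For $y>y_\varepsilon$, the set $P_y$ is convex and contains a ball of radius $r$. Contracting towards its center shows that at most a fraction $nt$ of $P_y$ lies within distance $tr$ of the boundary. So the function

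$$g(x,y)=\mathbf 1_{\{y>y_\varepsilon\}}\big(r/\operatorname{dist}(x,\partial P_y)\big)^{1/2}$$

has mean at most $2\sqrt n$ over $\Omega$.

Take $p=w=1$ and $Q=q_1\cdots q_j\le1$. On $\{j\le N_T\}$,

$$\ln^+g(Z_j)\le\ln(1+Qg(Z_j))+\ln(1/Q).$$

By (3), Jensen's inequality and Lemma A.2, the right side has expectation at most $\ln(1+2\sqrt nM)+T+\ln(2mM)$ on that event. Thus

$$E[i_j;\,j\le N_T]=O\big(T+\ln(2nmM\Delta/r)\big).$$

Apply Jensen's inequality to $\ln(1+i_j)$ and sum over $j\le T$. ∎
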